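# Small Transformers Have Universal Shortcuts to Solvable Automata

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu, Ash, Goel, Krishnamurthy and Zhang showed that a Transformer can simulate a solvable $n$-state semiautomaton at any length $T$ with depth $O(n^2\log n)$. Their bound on the embedding dimension is exponential in $n$, and their bound on the MLP width is doubly exponential in $n$ and linear in $T$. *How large must a constant-depth shortcut really be?* We show that depth $O(n\log n)$, one attention head, embedding dimension $O(n)$ and MLP width $O(n^2)$ suffice. The depth is $O(n)$ when the subgroups have bounded derived length. Moreover, one explicit network serves all solvable $n$-state semiautomata: the automaton enters only through the token embedding, which is its transition table. At the same widths, we simulate any fixed semiautomaton in depth $O(\log T/\log\log T)$. In place of the Krohn–Rhodes decomposition, the proof uses a procedure that contracts any input in $4n$ rounds.

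## 1 Introduction

A recurrent network follows a finite-state computation one symbol at a time. A Transformer has to reach the same answer in a few parallel steps. Liu et al. (2023) studied this problem for *semiautomata*, whose states evolve by
$$q_{t+1}=\delta(q_t,\sigma_t),$$
and called a simulator of depth $o(T)$ on length-$T$ inputs a *shortcut*.

They gave two general constructions. The first is narrow, but its depth grows as $\log T$. The second, their Transformer Krohn–Rhodes theorem, has depth independent of $T$ for solvable semiautomata. However, its width bound is doubly exponential in the number of states $n$, and its weights encode an algebraic decomposition that has to be found separately for each automaton. This leaves a basic question: *can a shortcut be narrow and have constant depth at the same time?*

We show that it can. The widths of the first construction suffice for the second, and the depth falls by a factor of $n$.

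**Our contributions.**

- One Transformer with $\mathrm{poly}(n)$ parameters and depth $O(n\log n)$ simulates every solvable $n$-state semiautomaton (Theorem 2, our main result). More precisely, the depth is $O(n(d+1))$, where $d$ bounds the derived length of the subgroups.
- Every semiautomaton has a shortcut of sublogarithmic depth whose width does not depend on $T$ (Theorem 1).
- Depth $o(n)$, even for aperiodic semiautomata and $\mathrm{poly}(T)$ width, would turn depth-$h$ $\mathsf{AC}^0$ circuits into polynomial-size majority circuits of depth $o(h)$ (Theorem 3).

| Result | Semiautomata | Depth | Embedding dimension, attention width | MLP width |
|---|---|---|---|---|
| Liu et al., Thm. 1 | all | $O(\log T)$ | $O(n)$ | $O(n^2)$ |
| **Theorem 1** | all | $O\big(\frac{\log T}{\log(2+\log_nT)}\big)$ | $O(n)$ | $O(n^2)$ |
| Liu et al., Thm. 2 | solvable | $O(n^2\log n)$ | $2^{O(n\log n)}$ | $n^{O(2^n)}+2^{O(n\log n)}T$ |
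| **Theorem 2** | solvable | $O(n\log n)$ | $O(n)$ | $O(n^2)$ |
| **Theorem 2** | $d=O(1)$ | $O(n)$ | $O(n)$ | $O(n^2)$ |

### 1.1 Related work

**Simulating automata with Transformers.** The closest later result is due to Petty, Merrill and Sabharwal (2026). They solve the word problem of each solvable monoid with averaging hard attention, using one gadget per Krohn–Rhodes factor. Their weights do not depend on the length, while ours do. Their network depends on the monoid, and its size is governed by the decomposition. For general automata, Merrill and Sabharwal (2025a) make the logarithmic-depth construction uniform in the length, and Brösamle and Eckstein (2026) implement it with ternary activations. Tsilivis et al. (2026) reduce its width for cyclic groups. We know of no earlier constant-depth simulator of size $\mathrm{poly}(n)$ for all solvable semiautomata.

**Positions as processors.** First-order formulas describe parallel computation (Immerman, 1989). Merrill and Sabharwal (2025b) evaluate such formulas in a Transformer by assigning a padding token to each tuple, and they handle causal masking with fresh positions for each layer. We use both ideas, but obtain the positions by compressing the input. Addressing with quadratic scores appears in Barceló et al. (2024) and Strobl et al. (2025). Counting against an anchor token comes from Weiss et al. (2021). Saving a $\log\log T$ factor by enumeration is a classical technique for circuits and parallel machines (Chandra et al., 1984; Cole and Vishkin, 1989).

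**Factorizing words over semigroups.** Our contraction procedure is related to factorization forests (Simon, 1990) and their deterministic version (Colcombet, 2007). The general height bounds there are linear in the size of the semigroup, which can be exponential in $n$. Jecker (2021) showed that a related Ramsey problem is controlled by a parameter that is only linear in $n$. We move between subsets of states as in the holonomy decomposition (Zeiger, 1967; Eilenberg, 1976), and we evaluate group products one abelian quotient at a time, as in Barrington (1989). The main new ingredient is the potential argument of Lemma 7.

## 2 Preliminaries

### 2.1 Semiautomata and solvability

A semiautomaton $\mathcal A=(Q,\Sigma,\delta)$ has states $Q=\{0,\dots,n-1\}$, a finite alphabet $\Sigma$, and transitions $\delta:Q\times\Sigma\to Q$. We assume $n,T\ge2$ and number positions from $0$ to $T-1$.

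Maps act on the right, so $fg$ means "first $f$, then $g$". The symbol at position $t$ defines the map $f_t=\delta(\cdot,\sigma_t)$. To *simulate* $\mathcal A$ from $q_0$ is to output $q_0f_0\cdots f_t$ at every position $t$, on every input.

The maps $\delta(\cdot,\sigma)$ generate a semigroup $\mathcal T(\mathcal A)$. We call $\mathcal A$ *solvable* if all subgroups of $\mathcal T(\mathcal A)$ are solvable. This is the standard equivalent of requiring solvable groups in a Krohn–Rhodes decomposition.

The derived series of a group is $G^{(0)}=G$, $G^{(s+1)}=[G^{(s)},G^{(s)}]$. We say that a semigroup has *derived length at most $d$* if $G^{(d)}=1$ for each of its subgroups $G$. The derived length of $\mathcal A$ is that of $\mathcal T(\mathcal A)$. The case $d=0$ is called *aperiodic*. Every solvable $n$-state semiautomaton has derived length $O(\log n)$ (Appendix A.1).

### 2.2 Transformers

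We use the architecture of Liu et al. (2023): causally masked softmax attention, ReLU MLPs with a constant number of layers, residual connections, and no layer normalization. The *attention width* is the larger of the embedding dimension and the total dimension of a layer's heads. The *MLP width* is the size of the largest hidden layer.

Our networks all have the same interface. The token at position $t$ is embedded as the vector $(0f_t,\dots,(n-1)f_t)$, the position encoding is $(1,t,t^2)$, and all other coordinates start at zero. There are no padding tokens. The output is the vector of $f_0\cdots f_t$, with error below $1/4$ in each entry. Rounding entry $q_0$ gives the state.

The constructions are valid both in exact arithmetic and with $O(\log(nT))$ bits of precision (Appendix A.2).

## 3 Theory: shortcuts can be small

### 3.1 Narrow shortcuts at sublogarithmic and constant depth

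Once a block of $B$ symbols has been multiplied out, its $B$ positions are free to do other work. In particular, they can test all $n^k$ candidate state sequences through $k$ earlier blocks at once. This speeds up the usual parallel scan without widening the network.

**Theorem 1** (Sublogarithmic shortcuts; informal). *One Transformer of depth $O(\log T/\log(2+\log_nT))$, embedding dimension and attention width $O(n)$, and MLP width $O(n^2)$ simulates all $n$-state semiautomata at length $T$.*

The proof is in Appendix B.2. At length $n^{O(n)}$, this depth is $O(n)$. A block of that length has room for a table indexed by tuples of maps $Q\to Q$. The network can therefore work out the algebra of the automaton during its forward pass, and need not store it in the weights.

**Theorem 2** (Small universal shortcuts; informal). *One Transformer of depth $O(n(d+1))$, embedding dimension and attention width $O(n)$, and MLP width $O(n^2)$ simulates, at length $T$, all $n$-state semiautomata of derived length at most $d$. In particular, depth $O(n\log n)$ suffices for all solvable $n$-state semiautomata.*

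Appendix B.3 contains the proof. Its main ideas are as follows.

- We cut the input into pieces whose products are known, and alternate two kinds of merging. The first merges runs of pieces whose images are mutually reachable, which is a computation in a solvable group. The second merges $9n$ consecutive pieces by enumeration.
- The image of a product can pass through exponentially many reachability classes without shrinking, so its size is a poor measure of progress. We use a weighted count of all the images seen inside a piece. This count grows by a factor of $n$ per round, and the procedure ends within $4n$ rounds.
- Reachability is computed from the maps seen so far. The same count also pays for the arrival of new maps, which is why the weights need not depend on the automaton.

**Finding the shortcut.** The weights can be written down in time $\mathrm{poly}(n,\log T)$. In contrast, even deciding whether an automaton is aperiodic is $\mathsf{PSPACE}$-complete (Cho and Huynh, 1991). The values of the weights depend on $T$, but the bound on their number does not.

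### 3.2 Lower bounds

Could the depth be sublinear in $n$? We do not prove an unconditional lower bound, but a positive answer would have a consequence for circuits.

**Theorem 3** (A barrier at linear depth; informal). *If all aperiodic $n$-state semiautomata have log-precision simulators of depth $o(n)$ and width $\mathrm{poly}(T)$, then depth-$h$ $\mathsf{AC}^0$ has polynomial-size majority circuits of depth $o(h)$.*

The proof is in Appendix B.4. To our knowledge, no such depth reduction is known at polynomial size. Theorem 2 meets this barrier when $d$ is bounded, and is within a factor $O(\log n)$ of it in general.

## 4 Conclusions and future work

Constant-depth simulation of solvable semiautomata needs only polynomially many parameters, and the same parameters work for every automaton of a given size. Some questions remain.

- *The last logarithm.* Does depth $O(n)$ suffice for all solvable semiautomata? Our algorithm descends the derived series again in every round.
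- *Length-independent weights.* Can the same sizes be attained by a single network for all $T$?
- *Learning.* Our results concern representation only. The algebraic part of the construction becomes active at lengths $n^{\Theta(n)}$, and we make no claim that training finds it.

# Appendix

## A Additional background and notation

### A.1 Groups and semigroups

We use two published bounds.

- A solvable permutation group on at most $n$ points has order at most $24^{(n-1)/3}<4^n$ (Dixon, 1967).
- A finite solvable group of composition length $c$ has derived length $O(\log(c+1))$ (Glasby, 1989).

A subgroup of $Q^Q$ with identity $e$ acts faithfully by permutations on $Qe$. If it is solvable, its composition length is therefore below $2n$, and its derived length is $O(\log n)$.

We also use the elementary fact that $eNe$ is a group whenever $e$ is an idempotent in the minimal ideal of a finite semigroup $N$. Such an idempotent always exists.

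### A.2 Arithmetic

In *$p$-bit arithmetic*, numbers are multiples of $2^{-p}$ of magnitude at most $2^p$. Sums are exact unless they overflow. Products, quotients and exponentials are rounded to the nearest available number. Softmax subtracts the largest score before exponentiating.

We write $(x)_+=\max(x,0)$, and $x[i]$ for the $i$-th base-$n$ digit of an integer $x\ge0$, counting from $i=0$.

## B Proofs

### B.1 Useful definitions and lemmas

We use two intermediate models. *Register programs* compile directly into Transformers. *Block programs* manipulate tables and compile into register programs.

**Register programs.** Fix $U=(nT)^c$ for a sufficiently large absolute constant $c$. Each position has $O(n)$ integer registers with values in $[-U,U]$, initialized as in Section 2.2. All positions execute the same instructions in lockstep. There are three kinds.

- **Local.** Update the registers by a constant-depth circuit of $O(n^2)$ gates, and clamp the results to $[-U,U]$. A gate is either an affine combination with integer coefficients in $[-U,U]$, or the map $(x,y)\mapsto x\cdot\mathbf 1[y>0]$.
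- **Fetch.** Given constant-length tuples of registers $u$ and $v$, position $t$ copies registers from the last $s\le t$ that maximizes $\langle u_t,v_s\rangle$.
- **Count.** Given registers with $0\le\mathrm{key}_t,\mathrm{qry}_t\le t$, position $t$ obtains $\#\{1\le s\le t:\mathrm{key}_s=\mathrm{qry}_t\}$.

Each of the following operations takes $O(1)$ instructions.

- *Read* position $a\in[0,t]$: maximize $2as-s^2$. In particular, this provides $a^2$.
- *Search* for a position $s\le t$ with $\mathrm{key}_s=\mathrm{qry}_t$: maximize $2\,\mathrm{qry}_t\mathrm{key}_s-\mathrm{key}_s^2$.
- *Divide* $a\in[0,t]$ by $z\ge1$: maximize $\varphi(s)=(2a+1-z)s-zs^2$. Since $\varphi(s)-\varphi(s-1)=2(a-zs)+1$, the maximizer is $\lfloor a/z\rfloor$.
- *Compose* two maps stored as vectors: use $q(fg)=\sum_{q'}\mathbf 1[qf=q']\cdot(q'g)$.

Operands are always clamped to the required ranges first, so the instructions are also defined at positions whose results are not used.

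**Lemma 1** (Compiling register programs). *A register program of length $L\le U$ is implemented, with output error below $1/4$, by a one-head Transformer with $O(L)$ layers, embedding dimension and attention width $O(n)$, MLP width $O(n^2)$, and integer weights of magnitude $U^{O(1)}$. This holds in exact arithmetic, and in $p$-bit arithmetic for some $p=O(\log U)$.*

*Proof.* Let $\lambda=U^3$. We first describe an *ideal* computation, in which each head averages over its highest-scoring positions.

For Local, an integer $y$ satisfies $\mathbf 1[y>0]=(y)_+-(y-1)_+$. For a bit $\beta$ and $|x|\le U'$,
$$x\beta=(x-U'(1-\beta))_+-(-x-U'(1-\beta))_+ .$$
All intermediate values are bounded by some $U'=U^{O(1)}$, and they pass through hidden layers as $(x)_+-(-x)_+$. The MLP outputs the new register values minus the old ones, and the residual connection completes the update.

For Fetch, use the scores $\lambda(T\langle u_t,v_s\rangle+s)$. The desired position wins by at least $\lambda$. Heads write into scratch coordinates, which an MLP clears after use.

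For Count, let $\nu\le t$ be the answer. After reading the squares of the key and query, use the scores
$$\lambda\big\langle(\mathrm{qry}_t^2,\mathrm{qry}_t,1),\,(-\mathbf 1[s>0],\,2\,\mathrm{key}_s,\,-\mathrm{key}_s^2)\big\rangle .$$
Since $\mathrm{key}_0=0$, the score is $0$ at position $0$ and at the $\nu$ matches, and at most $-\lambda$ elsewhere. With values $\mathbf 1[s=0]$, the head returns $y=1/(\nu+1)\ge1/T$. The next layer uses values $s$ and scores
$$2\lambda T\big(2(s+1)-y(s+1)^2\big)=2\lambda T\big(\nu+1-y(s-\nu)^2\big).$$
Position $\nu$ wins by at least $2\lambda$. It still wins by $\lambda$ if the left side is evaluated with an error of at most $1/(4T^3)$ in $y$.

For $p$-bit arithmetic, choose $p=O(\log U)$ so that nothing overflows and $2^{-p}\le1/(4T^3)$. Every exponential of a number at most $-\lambda$ then rounds to zero. Apart from this, only the quotient $1/(\nu+1)$ is rounded, and that error is tolerated. So every instruction returns its exact result.

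For exact arithmetic, each layer maps its ideal input to within $U^{O(1)}e^{-\lambda}$ of its ideal output. Softmax is $2$-Lipschitz from $\ell_\infty$ to $\ell_1$. Hence each layer is $U^{O(1)}$-Lipschitz in the sup norm within distance $1$ of its ideal input. By induction, the accumulated error is at most $U^{O(L)}e^{-U^3}<1/4$. ∎

For $B\ge2$, define the *$B$-local prefix products*
$$P^B_t=f_{B\lfloor t/B\rfloor}\cdots f_t .$$
If $B\ge T$, these are the desired outputs. The next lemma is the scan used by Liu et al. (2023).

**Lemma 2** (Doubling). *$P^B$ can be computed with $O(\log B)$ instructions.*

*Proof.* We may assume $B\le T$. Start from $f_t$. For $j=0,\dots,\lceil\log_2B\rceil-1$, each position with $t\bmod B\ge2^j$ multiplies its map on the left by the map at position $t-2^j$. ∎

**Block programs.** Fix $k\ge2$ and put $D=n^k$. A *$k$-digit block program* runs on a sequence of maps $g_1,g_2,\ldots\in Q^Q$. We write
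$$g(a,b]=g_{a+1}\cdots g_b .$$
Each index $b$ holds relations on $\{0,\dots,D-1\}$, and initially holds only the graph of $g_b$. A relation of arity zero is a *flag*. The built-in predicates are $x<y$, $x+y=z$, $y\mid x$, and $x[i]=j$ for $i<k$. Constants from the domain are allowed.

A *step* defines a new relation $R$ at every index from previously defined relations, in one of four ways.

1. *Boolean.* $R$ is given by a bounded-size quantifier-free formula in the built-in predicates and the relations at the same index.
2. *Projection.* $R(\bar x)$ holds iff $\exists y\,R'(\bar x,y)$ holds at the same index.
3. *Prefix count.* Let $\nu_b(\bar x)$ be the number of pairs $(b',y)$ such that $b'\le b$ and $R'(\bar x,y)$ holds at $b'$. Then $R$ records either whether $\nu_b(\bar x)>0$, or the residue of $\nu_b(\bar x)$ modulo a constant at most $D$.
4. *Look-back.* Given a flag, $R(y,\bar x)$ holds at $b$ iff the $y$-th most recent flagged index strictly before $b$ exists and satisfies $R'(\bar x)$.

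Thus any fixed first-order formula takes $O(1)$ steps. Up to constants and names of relations, we use only finitely many formulas. All arities are therefore bounded by an absolute constant $\alpha\ge2$.

**Lemma 3** (Compiling block programs). *Consider a $k$-digit block program with $\ell$ steps. Let $B\ge(\ell+1)D^\alpha+n$ and $K\ge2$. Suppose that on the sequence $g_b=f_{(b-1)B}\cdots f_{bB-1}$, the program outputs at each $b$ the graph of $X_b=g(a,b]$, where $a$ is the largest multiple of $K$ below $b$. Then $P^{BK}$ can be computed from $P^B$ with $O(\ell+k+\log n)$ instructions.*

*Proof.* If $B\ge T$ there is nothing to do. Otherwise, replace $K$ by $\min(K,T)$, which changes neither $X$ nor $P^{BK}$. All constants below are then polynomial in $T$.

**Layout.** Block $b$ consists of positions $bB,\dots,(b+1)B-1$. For $b\ge1$, it represents index $b$. It begins with regions $0,\dots,\ell$, each containing one position, or *cell*, per $\alpha$-tuple, in lexicographic order. Shorter tuples are extended by zeros. One register in the cells of region $j$ stores the truth table produced by step $j$. Each cell finds its block, region and tuple by $O(1)$ divisions.

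**Input and built-in predicates.** Cell $(q,q')$ of region $0$ reads $g_b=P^B_{bB-1}$ and tests whether $qg_b=q'$.

Every cell has position at least $B\ge D$, so it can divide elements of the domain. For $x,y\ge1$, we have $y\mid x$ iff $\lfloor x/y\rfloor\ne\lfloor(x-1)/y\rfloor$. We spend $O(k)$ instructions at the start to store $n^i$ at position $i$, for each $i<k$. A digit then costs one read and two divisions.

**Steps.** Each step takes $O(1)$ instructions. Positions not mentioned below use key $0$. The source regions precede the new region, so the causal mask hides nothing that is needed.

1. A Boolean step reads $O(1)$ cells of the same block.
2. For a projection, each true cell $(\bar x,y)$ of $R'$ takes as its key the position of cell $(\bar x,0)$ of $R'$ in its own block. The new cell $\bar x$ counts this key and tests whether the count is positive.
3. For a prefix count, the key is instead one plus the offset of that cell within its block. Counting this key gives $\nu_b(\bar x)$, and a division gives its residue.
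4. For a look-back, each new cell counts the true flag cells and subtracts its own block's flag. This gives the number $r_b$ of flagged indices before $b$. In each flagged block, the first new cell then takes key $r_b+1$. A cell $(y,\bar x)$ with $1\le y\le r_b$ searches for key $r_b-y+1$, and reads $R'(\bar x)$ in the block it finds.

Each of these keys is positive and at most the position that holds it.

**Output.** Each true cell $(q,q')$ of $X_b$ takes as its key the position of cell $(q,0)$. The $q$-th of the last $n$ positions in the block searches for this key and learns $qX_b$. It writes this value in entry $q$ of an otherwise zero vector. After $\lceil\log_2n\rceil$ rounds of addition by doubling, the last position of the block holds the vector of $X_b$.

Finally, for a position $t$ in block $b$,
$$P^{BK}_t=\begin{cases}P^B_t&\text{if } b\equiv0\pmod K,\\ g_bP^B_t&\text{if } b\equiv1\pmod K,\\ X_{b-1}\,g_bP^B_t&\text{otherwise.}\end{cases}$$
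Both $g_b$ and $X_{b-1}$ are read from position $bB-1$, so it does not matter if the last block is incomplete. ∎

### B.2 Proof of Theorem 1: Sublogarithmic shortcuts by enumerating paths

**Theorem 1** (Sublogarithmic shortcuts). *For all $n,T\ge2$, there is a one-head Transformer of depth $O(\log T/\log(2+\log_nT))$ that simulates every $n$-state semiautomaton at length $T$. It has embedding dimension and attention width $O(n)$, MLP width $O(n^2)$, and integer weights of magnitude $(nT)^{O(1)}$.*

Both upper bounds maintain a flag that *marks* some of the indices. Each index $b$ also holds the graph of
$$X_b=g(a,b],\qquad\text{where } a \text{ is the last mark strictly before } b,\text{ or } 0 \text{ if there is none.}\tag{1}$$
Initially every index is marked and $X_b=g_b$. We delete marks while preserving (1).

**Lemma 4** (Thinning). *In $O(1)$ steps, a $k$-digit block program can keep just the $k$-th, $2k$-th, … marks and restore (1).*

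*Proof.* A prefix count tells index $b$ the number $y$ of earlier marks modulo $k$. A mark is kept iff $y=k-1$. By look-back, $b$ obtains the map $X^{(i)}$ held at the $i$-th most recent earlier mark, for all $i$ at once.

The new map is $X^{(y)}\cdots X^{(1)}X_b$. It sends $q$ to $q'$ iff some $\pi<n^k$ satisfies
$$\pi[y]=q,\qquad \pi[i]X^{(i)}=\pi[i-1]\ \text{ for }1\le i\le y,\qquad \pi[0]X_b=q' .$$
This is a first-order condition. ∎

**Lemma 5** (Long blocks). *For $k\ge2$ and $h\ge1$, there is a $B\ge k^h$ such that $P^B$ can be computed with $O(k\log n+h)$ instructions.*

*Proof.* Thinning $h$ times takes $\ell=O(h)$ steps and leaves marks exactly at the multiples of $k^h$. Let $W=(\ell+1)n^{k\alpha}+n$. Lemma 2 computes $P^W$ with $O(k\log n+\log h)$ instructions. Lemma 3 then computes $P^{Wk^h}$. ∎

*Proof of Theorem 1.* Put $\rho=\log_nT$. If $\rho\le1$, use Lemma 2 with $B=T$.

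Otherwise, apply Lemma 5 with $k=2+\lfloor\sqrt\rho\rfloor$ and $h=\lceil\log_kT\rceil$. Then $B\ge T$. Both $h$ and $k\log n\le3\log T/\sqrt\rho$ are $O(\log T/\log(2+\rho))$. In either case, Lemma 1 gives the Transformer. ∎

### B.3 Proof of Theorem 2: Constant-depth shortcuts by contraction

**Theorem 2** (Small universal shortcuts). *For all $n,T\ge2$ and $d\ge0$, there is a one-head Transformer of depth $O(n(1+\min\{d,\log n\}))$ that simulates, at length $T$, every $n$-state semiautomaton of derived length at most $d$. It has embedding dimension and attention width $O(n)$, and MLP width $O(n^2)$. Its weights are integers of magnitude $(nT)^{O(1)}$, depend only on $n,d,T$, and can be computed in time $\mathrm{poly}(n,\log T)$.*

By Appendix A.1, we may assume $d=O(\log n)$. We first record some algebraic facts, then analyze the contraction procedure, and finally implement it as a block program.

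#### B.3.1 Groups acting on subsets

Let $M\subseteq Q^Q$ be a monoid containing the identity map. For nonempty $A,C\subseteq Q$, write $A\sim C$ if $Ax=C$ and $Cy=A$ for some $x,y\in M$. Equivalent sets have the same size. Let $G_A$ be the group of permutations of $A$ induced by $\{x\in M:Ax=A\}$.

**Lemma 6.** *Suppose that $M$ has derived length at most $d$ and is generated by $\Gamma$.*

1. *Each $G_A$ has derived length at most $d$ and order below $4^n$.*
2. *Every element of $M$ is a product of at most $8^n$ elements of $\Gamma$.*
3. *If $A\sim C$ and $Cu=A$ with $u\in M$, then for some $v\in M$, the map $uv$ fixes $C$ pointwise and $vu$ fixes $A$ pointwise.*

*Proof.* (1) Let $N=\{x\in M:Ax=A\}$, and let $e$ be an idempotent in its minimal ideal. Since $e$ permutes $A$, it fixes $A$ pointwise. So the group $eNe$ maps onto $G_A$. This bounds the derived length, and Dixon's theorem bounds the order.

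(2) The prefixes of a shortest word for an element have distinct products. Let $z$ be the first prefix product with image $A$. Any later one with image $A$ has the form $zx$ with $Ax=A$, and is determined by $x|_A\in G_A$. So there are at most $2^n4^n$ prefixes.

(3) Choose $x\in M$ with $Ax=C$. Then $ux$ permutes $C$, with some order $r$. Take $v=x(ux)^{r-1}$. Its restriction to $A$ is the inverse of the bijection $u:C\to A$. ∎

#### B.3.2 The contraction procedure

Let $\Gamma_b=\{g_1,\dots,g_b\}$, with $\Gamma_0=\emptyset$. Let $M_b$ be the monoid it generates, and let $\sim_b$ be the corresponding equivalence on subsets.

Suppose the current marks are $b_1<b_2<\cdots$, and put $b_0=0$. The *pieces* are the intervals $I_i=(b_{i-1},b_i]$. Write
$$x_i=g(b_{i-1},b_i],\qquad A_i=Qx_i .$$

**Definition 1** (Smooth marks). The mark $b_i$ is *smooth* if $i\ge2$ and
$$\Gamma_{b_{i-1}}=\Gamma_{b_i},\qquad A_{i-1}x_i=A_i,\qquad A_{i-1}\sim_{b_i}A_i .$$
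Otherwise it is *rough*. A *round* deletes all smooth marks simultaneously, and then keeps every $(9n)$-th remaining mark.

The following lemma does not require solvability.

**Lemma 7** (Contraction). *For every finite sequence of maps $g_1,g_2,\ldots\in Q^Q$, no marks remain after $4n$ rounds.*

*Proof.* Give each pair $(\Gamma,A)$ the weight $(2n^2)^{-|A|}$, and write $\omega$ for total weight. For an interval $I=(a,b]$, define
$$V(I)=\{(\Gamma_t,\;Qg(s,t]):a\le s<t\le b\},\qquad\Phi(I)=\omega(V(I)).$$
Here $V(I)$ is a set, so a repeated pair counts once.

For every $S\subseteq Q$,
$$\sum_{A\supsetneq S}(2n^2)^{-|A|}\le(2n^2)^{-|S|}\Big(\big(1+\tfrac1{2n^2}\big)^n-1\Big)\le\tfrac1n\,(2n^2)^{-|S|}.\tag{2}$$
Including $A=S$, the sum is at most $2(2n^2)^{-|S|}$.

The sets $\Gamma_t$ with $t\ge1$ form a chain of nonempty subsets of $Q^Q$, so they take at most $n^n$ values. Applying (2) with $S=\emptyset$, and using $2n^2\le n^3$, we get for every nonempty interval
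$$n^{-3n}\le\Phi(I)<n^n .\tag{3}$$

Let $J=I_u\cup\dots\cup I_v$ be a piece produced by one round. We claim that
$$\Phi(J)\ge n\min_{u\le i\le v}\Phi(I_i).\tag{4}$$
Given (4), a piece present after $4n$ rounds would have potential at least $n^n$, contradicting (3).

To prove (4), follow the image from the start of $J$. Put
$$S_t=Qg(b_{u-1},t],\qquad R_i=\{(\Gamma_t,S_t):t\in I_i\}\subseteq V(J).$$
The image of any factor of $I_i$ ending at $t$ contains $S_t$. By the remark after (2),
$$\Phi(I_i)\le2\,\omega(R_i).\tag{5}$$

**Case 1: $|A_i|>|S_{b_{i-1}}|$ for some $i\in[u,v]$.** Every factor of $I_i$ has an image of size at least $|A_i|$, while $|S_t|\le|S_{b_{i-1}}|$ for $t\in I_i$. So all the containments above are strict. By (2),
$$\Phi(I_i)\le\omega(R_i)/n\le\Phi(J)/n .$$

**Case 2: $|A_i|\le|S_{b_{i-1}}|$ for all $i\in[u,v]$.** Call $i$ *transient* if $\Gamma_{b_{i-1}}\ne\Gamma_{b_i}$ or $S_{b_{i-1}}\not\sim_{b_i}S_{b_i}$.

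If $i$ is not transient, then $|S_{b_i}|=|S_{b_{i-1}}|\ge|A_i|$. Since $S_{b_i}\subseteq A_i$, this gives $S_{b_i}=A_i$. Hence, if $u<i\le v$ and neither $i-1$ nor $i$ is transient, all three conditions of Definition 1 hold and $b_i$ is smooth.

The interval $J$ contains $9n$ rough marks, and at least $8n$ of them have index $i>u$. Each transient index accounts for at most two of these. So there are at least $4n$ transient indices.

Next, suppose that $i<l<j$ and $l$ is transient. We show that $R_i\cap R_j=\emptyset$. Otherwise $(\Gamma_s,S_s)=(\Gamma_t,S_t)$ for some $s\in I_i$ and $t\in I_j$. Then $\Gamma$ is constant on $[s,t]$, which contains $b_{l-1}$ and $b_l$. Moreover,
$$S_{b_{l-1}}\,x_l=S_{b_l},\qquad S_{b_l}\;g(b_l,t]\;g(s,b_{l-1}]=S_{b_{l-1}},$$
and all these maps lie in $M_t=M_{b_l}$. This contradicts the transience of $l$.

Taking every second transient index therefore gives at least $2n$ pairwise disjoint sets $R_i\subseteq V(J)$. By (5), each has weight at least $\frac12\min_i\Phi(I_i)$. This proves (4). ∎

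#### B.3.3 Computing the algebra in context

From now on, every $M_b$ has derived length at most $d$, and the block program has $k=9n$ digits.

We encode a map by its $n$ values as digits, a subset by $n$ digits in $\{0,1\}$, and an exponent vector by $2n$ digits. An element of $G_C$ is encoded as the permutation of $Q$ that extends it by the identity.

Composition is first-order definable: for codes of maps, $z=xy$ iff $z[q]=y[x[q]]$ for all $q<n$. In the same way, so are images of sets, restrictions, inverses of permutations, and conversion between a code and a graph. The least element satisfying a first-order condition is also first-order definable.

**Lemma 8** (Tables). *In $O(n(d+1))$ steps, each index $b$ can compute the following tables, which depend only on $\Gamma_b$.*

1. *The sets $\Gamma_b$ and $M_b$, the relation $\sim_b$, and all the groups $G_C^{(s)}$ for $s\le d$.*
2. *For each nonempty $A$: the least $C\sim_bA$, and maps $u_A,v_A\in M_b$ that restrict to mutually inverse bijections $C\to A$ and $A\to C$.*
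3. *For each $C$ and $s<d$: elements $\gamma_0,\dots,\gamma_{2n-1}\in G_C^{(s)}$ of order at most $n$, their orders, and the function*
$$w(e)=\gamma_0^{e[0]}\cdots\gamma_{2n-1}^{e[2n-1]}\qquad(0\le e<n^{2n}),$$
*whose values meet every coset of $G_C^{(s+1)}$ in $G_C^{(s)}$.*

*Proof.* The subsets $A$ and $C$ are arguments of the relations, so all subsets are handled in parallel.

A prefix count gives $\Gamma_b$. Start from $Z=\Gamma_b\cup\{\mathrm{id}\}$ and replace $Z$ by $ZZ$ a total of $3n$ times. By Lemma 6(2), the result is $M_b$. The relation $\sim_b$, the groups $G_C$, and the least valid choices in item 2 are first-order definable from $M_b$. These choices exist by Lemma 6(3).

Given $G_C^{(s)}$, form its set of commutators, which contains the identity, and square this set $2n$ times. Since $|G_C|<4^n$, the result is $G_C^{(s+1)}$.

For item 3, first use $O(n)$ steps to tabulate $\gamma^j$ for all permutations $\gamma$ and all $j\le n$. This identifies the permutations of order at most $n$, together with their orders. Every permutation is a product of powers of itself that have prime-power order. A permutation of prime-power order has a cycle of that length, so its order is at most $n$. Thus $G_C^{(s)}$ is generated by its elements of order at most $n$.

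Put $N_0=G_C^{(s+1)}$. Let $\gamma_j$ be the least element of $G_C^{(s)}\setminus N_j$ of order at most $n$, or the identity if $N_j=G_C^{(s)}$. Define
$$N_{j+1}=\{x\gamma_j^r:x\in N_j,\ 0\le r<n\}.$$
This is a subgroup, because $G_C^{(s)}/N_0$ is abelian. The order at least doubles at each step until the whole group is reached, so $N_{2n}=G_C^{(s)}$. Each update is first-order, and the table of $w$ is built one factor at a time. The cost is $O(n)$ steps for each $s$. ∎

#### B.3.4 Merging smooth runs

**Lemma 9** (Deleting smooth marks). *Given the tables of Lemma 8, a block program can delete all smooth marks and restore (1) in $O(d+1)$ steps.*

*Proof.* Mark $b_i$ holds $x_i=X_{b_i}$. It looks back for $x_{i-1}$ and $\Gamma_{b_{i-1}}$, and tests Definition 1. With one more look-back, it learns whether it begins a maximal run of smooth marks.

All runs are processed simultaneously. Consider one, say $b_l,\dots,b_r$. The mark $b_{l-1}$ exists and is rough. Since $\Gamma$ is constant along the run, all its marks hold identical tables. The sets $A_l,\dots,A_r$ have a common representative $C$. Write $G=G_C$.

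**Reduction to a group.** Put $h_l=1$. For $l<i\le r$, let $h_i\in G$ be the restriction of $u_{A_{i-1}}x_iv_{A_i}$ to $C$. Define $H_i=h_l\cdots h_i$. Then
$$Y_i:=x_l\cdots x_i=x_l\,v_{A_l}\,H_i\,u_{A_i}.\tag{6}$$
For $i=l$, this holds because $v_{A_l}u_{A_l}$ fixes the image of $x_l$ pointwise. The inductive step holds because $u_{A_{i-1}}x_i$ and $h_iu_{A_i}$ agree on $C$.

**Descending the derived series.** For $s=0,\dots,d$, we compute elements $a_i\in G$ with $a_i\equiv H_i\pmod{G^{(s)}}$. For $s=0$, take $a_i=1$.

Suppose that stage $s<d$ is complete. Using one look-back and the convention $a_{l-1}=1$, form
$$c_i=a_{i-1}h_ia_i^{-1}.$$
Since $G^{(s)}$ is normal in $G$, we have $c_i\in G^{(s)}$. The product telescopes:
$$c_l\cdots c_i=H_ia_i^{-1}.$$
Using the table for $(C,s)$, let $e_i$ be the least exponent vector with $w(e_i)\equiv c_i\pmod{G^{(s+1)}}$.

At each smooth mark, define the relation $\{(j,y):j<2n,\ y<e_i[j]\}$, and let it be empty at all other indices. Take its prefix count modulo $n!$. Then subtract, modulo $n!$, the count held at the last rough mark. This gives
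$$e_l[j]+\dots+e_i[j]\pmod{n!}$$
for all $j$ at once.

The order of $\gamma_j$ divides $n!$. Reduce the $j$-th sum modulo this order, and let $e'$ be the number with these digits. This is first-order in the built-in predicates and the tables. Since $G^{(s)}/G^{(s+1)}$ is abelian,
$$w(e')\equiv c_l\cdots c_i=H_ia_i^{-1}\pmod{G^{(s+1)}}.$$
Replacing $a_i$ by $w(e')a_i$ completes stage $s+1$ in $O(1)$ steps. Since $G^{(d)}=1$, we end with $a_i=H_i$.

**Restoring (1).** Each smooth mark obtains $x_lv_{A_l}$ from the first mark of its run, by look-back if it is not itself the first, and evaluates (6). Each rough mark sets $Y_i=\mathrm{id}$. Finally, every index $b$ looks back to the last old mark $b_i<b$, if there is one, and replaces $X_b$ by $Y_iX_b$. This is the product since the last rough mark before $b$. ∎

#### B.3.5 Completing the proof

Let $\mathcal A$ have derived length at most $d$. For any block length, the block products $g_b$ lie in $\mathcal T(\mathcal A)$. So every $M_b\subseteq\mathcal T(\mathcal A)\cup\{\mathrm{id}\}$ has derived length at most $d$.

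The block program computes the tables of Lemma 8 once. It then performs $4n$ rounds, each consisting of Lemma 9 followed by Lemma 4 with $k=9n$. This takes $\ell=O(n(d+1))$ steps. By Lemma 7 no marks remain, so (1) gives $X_b=g_1\cdots g_b$ at every index.

To compile this program, we need a block length of at least
$$B_0=(\ell+1)n^{9n\alpha}+n=n^{O(n)}.$$
Apply Lemma 5 with $k'=\lceil\sqrt n\rceil$ digits and $h=\lceil\log_{k'}B_0\rceil=O(n)$. It computes $P^B$, for some $B\ge B_0$, with $O(\sqrt n\log n+n)=O(n)$ instructions. Lemma 3 with $K=T$ then computes all the products $f_0\cdots f_t$ with $O(n(d+1))$ further instructions.

Lemma 1 turns this register program into a Transformer of the stated size. No instruction refers to $\Sigma$, $\delta$ or $q_0$. Every constant is given by an explicit expression in $n,d,T$ and has $\mathrm{poly}(n,\log T)$ bits, so the weights can be computed in the stated time. ∎

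### B.4 Proof of Theorem 3: Sublinear depth would flatten $\mathsf{AC}^0$

**Theorem 3** (A barrier at linear depth). *Suppose that every aperiodic $n$-state semiautomaton is simulated at each length $T$ by a Transformer with $L(n)\ge1$ layers, width $\mathrm{poly}(T)$ and $O(\log T)$-bit arithmetic, decoded by rounding or by a linear argmax. The width and precision bounds may depend on the semiautomaton. Then every function with polynomial-size depth-$h$ AND/OR circuits has polynomial-size majority circuits of depth $O(L(2h+2))$, with an absolute implied constant.*

*Proof.* Unfold the circuit into a formula, which has polynomial size because $h$ is fixed. Each AND or OR gate can be replaced by two levels of NAND gates, allowing fan-in one. After padding with double negations, we obtain a leveled NAND formula with literals at level $0$ and its root at level $m=2h$.

Define a semiautomaton on the states $\{0,\dots,m+1\}$ with the following symbols.

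- The symbol $\mathtt 1$ acts as the identity.
- The symbol $\mathtt 0$ sends state $0$ to state $1$ and fixes the other states.
- For $1\le j\le m$, the symbol $\mathtt c_j$ sends $j$ to $0$, sends every $i<j$ to $j+1$, and fixes every $i>j$.

All these maps preserve the linear order $\cdots\prec4\prec2\prec0\prec1\prec3\prec\cdots$. An order-preserving permutation of a finite chain is the identity, so the semiautomaton is aperiodic.

Encode a leaf by its truth value. Encode a gate at level $j$ by the words of its children, followed by $\mathtt c_j$. We claim that the word of a level-$j$ node fixes all states above $j$, and sends $0$ to $0$ if the node is true and to $j+1$ if it is false.

This holds for leaves. For a gate at level $j$, the words of the children fix all states $i\ge j$. They take $0$ to $j$ if some child is false, and to $0$ otherwise. Applying $\mathtt c_j$ proves the claim.

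So the formula is evaluated by simulating a $(2h+2)$-state aperiodic semiautomaton on a word of polynomial length, each of whose symbols depends on at most one input bit.

It remains to convert the Transformer into a circuit, as in Theorem 4 of Liu et al. (2023). A scalar operation on $O(\log T)$ bits has a polynomial-size DNF. Maxima and sums of polynomially many numbers have polynomial-size majority circuits of absolute constant depth (Chandra et al., 1984). Hence each layer, and the decoder, costs an absolute constant in depth. The total depth is $O(L(2h+2))$. ∎
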